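# Identifiability of Markovian models of molecular evolution beyond Gamma-distributed rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phylogenetic models usually let each site evolve at its own rate, drawn from an unknown member of a chosen family of distributions. The known proofs that the general time-reversible (GTR) model is identifiable with Gamma-distributed rates use the explicit Laplace transform of that family, and do not cover the discretized Gamma found in software. We ask which families can take its place. For generic parameters, every analytic family of small enough dimension can. For all parameters and any number $\kappa\ge3$ of states, a family can if and only if the Kimura 3-parameter model with that family is identifiable on three taxa, and a simple crossing condition guarantees this. Consequently GTR with Yang's discrete Gamma is identifiable for all parameters and any number of rate classes, and is generically identifiable when invariable sites are added and $\kappa\ge4$. Under discretization by Gauss–Laguerre quadrature, in contrast, any two values of the shape parameter can produce the same data distribution.

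## 1. Introduction

Evolutionary trees are estimated from aligned sequences by fitting a Markov model of substitution, most often the general time-reversible (GTR) model. Sites differ greatly in how fast they change, so each is given a random rate. The distribution $\mu$ of this rate is unknown, and is estimated along with the tree from within some family $\mathcal F$. We call the result the GTR+$\mathcal F$ model.

Such estimates can be consistent only if the model is identifiable, and some restriction on $\mathcal F$ is needed. With no restriction the tree may not be determined [16], and edge lengths can fail to be determined in smooth families that contain the Gamma distributions [6].

For the Gamma family itself, Allman, Ané and Rhodes [1] proved identifiability from triples of taxa. Their result holds for generic parameters with any number $\kappa$ of states, and for all parameters when $\kappa=4$. Pairs of taxa do not always suffice [15], but Wu and Susko [19] showed that they do if there are two distinct non-zero eigenvalues and two distinct distances between taxa. Chai and Housworth [5], completing an argument of Rogers [13], handled the addition of invariable sites (+I) outside some exceptional cases.

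All of these arguments use the formula $(1+x/\alpha)^{-\alpha}$ for the Laplace transform of a Gamma distribution. It is therefore unclear which feature of that family makes them succeed.

*For which families $\mathcal F$ does the theorem of* [1] *remain true?*

The question has practical content, since software replaces the Gamma by a distribution with $k$ rate classes. This is usually done by the quantile method of Yang [20], which we denote by $\Gamma_k$, and sometimes by the Gauss–Laguerre method of Felsenstein [7]. Identifiability of the discretized models, with and without invariable sites, was left open in [1, Section 7].

Write $L_\mu(x)=\int e^{-rx}\,d\mu(r)$. We say $\mathcal F$ has the *single crossing property* if, for all distinct $\mu,\mu'\in\mathcal F$ and all $\sigma>0$, the equation $L_\mu(x)=L_{\mu'}(\sigma x)$ has at most one solution $x>0$. Our main theorem concerns identifiability with no exceptional parameters.

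**Theorem 1.** *Let $\mathcal F$ be any family of rate distributions.*

*(a) The following are equivalent.*

- *For every $\kappa\ge3$ and any three or more taxa, GTR+$\mathcal F$ is identifiable for all parameters from the distributions of triples of taxa.*
- *The Kimura 3-parameter model with rates from $\mathcal F$ is identifiable on three taxa.*

*(b) Both statements hold if $\mathcal F$ has the single crossing property. In that case the 2-state model is also identifiable, from triples if its stationary distribution is not uniform, and from quadruples if it is.*

Four taxa are needed in the last case even for the Gamma family [1]. For generic parameters, the shape of the distributions turns out not to matter.

**Theorem 2.** *Let $\kappa\ge3$, let $T$ be a tree with $m$ edges and at least three taxa, and let $\mathcal F$ be an analytic family of dimension at most $\kappa+m-5$. Fix $\mu\in\mathcal F$. For generic rate matrices and edge lengths on $T$, no other parameter choice for GTR+$\mathcal F$, on any tree, gives the same distributions for all pairs of taxa.*

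Here 'generic' means outside a set of Lebesgue measure zero, which may depend on $\mu$. Analytic families are defined in Section 4. For the models in use we obtain the following.

**Theorem 3.** *Fix any number $k\ge2$ of rate classes.*

*(a) Each of the Gamma, lognormal, Weibull and inverse Gaussian families has the single crossing property, and so does its $k$-class discretization by Yang's method. In particular, for $\kappa\ge3$, GTR+$\Gamma_k$ is identifiable for all parameters on three or more taxa.*

*(b) For $\kappa\ge4$, GTR+$\Gamma_k$+I is identifiable for generic parameters on three or more taxa. Its Jukes–Cantor submodel is not identifiable on three taxa.*

*(c) Under $k$-class Gauss–Laguerre discretization, any two values of the Gamma shape parameter give the same Jukes–Cantor distribution on three taxa, for suitable edge lengths.*

Earlier work on other rate distributions is of a different kind. Allman and Rhodes [2] identify the tree topology for generic parameters when there are fewer than $\kappa$ classes, which excludes the usual four classes for DNA. Mossel and Roch [11] allow non-parametric rate distributions, on sufficiently large trees with bounded edge lengths. The results of [10, 12] allow many classes on large trees, but are generic in a space where the classes have unrelated parameters, so they do not specialize to rates-across-sites models.

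Section 2 fixes notation, and Section 3 recasts the algebraic step of [1]. Theorem 2 is proved in Section 4. Section 5 shows that the three-taxon distribution of a reversible model contains that of a Kimura model, and Section 6 uses this to finish the proof of Theorem 1. Section 7 treats specific families, and Section 8 lists open problems. The Gauss–Laguerre method is analyzed in the Appendix.

## 2. Preliminaries

### 2.1. The GTR+$\mathcal F$ substitution model

A *parameter choice* consists of the following.

1. An unrooted tree $T$ with leaves labeled by $n\ge3$ taxa and internal vertices of degree at least 3.
2. Edge lengths $t_e\ge0$, positive on internal edges, such that the distance $d_{ab}$ between any two taxa is positive.
3. An irreducible $\kappa\times\kappa$ rate matrix $Q$, reversible with respect to its stationary distribution $\pi$.
4. A distribution $\mu\in\mathcal F$. Every rate distribution is supported on $[0,\infty)$ and has mean 1.

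Unlike [1], we allow off-diagonal zeros in $Q$, as codon models require. Instead of normalizing $Q$, we regard $(Q,t)$ and $(\sigma Q,t/\sigma)$ as the same choice.

A site draws a rate $r$ from $\mu$. It then evolves as a stationary Markov process on $T$, with transition matrix $\exp(rt_eQ)$ on edge $e$. We observe only the states $X_a$ at the taxa.

In a *Kimura* (3-parameter) matrix the states are the elements of $\mathbb Z_2\times\mathbb Z_2$, and the three non-zero elements are added at rates $\rho_1,\rho_2,\rho_3\ge0$, at most one of which is zero. The three non-trivial characters of the group are eigenvectors of $-Q$, with eigenvalues $2(\rho_i+\rho_j)$, $i<j$. Hence three positive numbers are the non-zero eigenvalues for a Kimura matrix exactly when none exceeds the sum of the other two. Equal eigenvalues give the *Jukes–Cantor* matrix.

### 2.2. Diagonalization of $Q$

The matrix $Q$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_u\pi_uf(u)g(u)$. An *ordered eigenbasis* is an orthonormal basis $U_1=\mathbf 1,U_2,\dots,U_\kappa$ with
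$$-QU_i=\lambda_iU_i,\qquad 0=\lambda_1<\lambda_2\le\dots\le\lambda_\kappa .$$
Our $\lambda_i$ have the opposite sign to those of [1]. As in that paper, put
$$\nu_{ijl}=\sum_u\pi_uU_i(u)U_j(u)U_l(u),$$
which is symmetric in its three indices.

### 2.3. Laplace transforms

The function $L_\mu$ decreases from 1 to the limit $\mu(\{0\})$. It is analytic with negative derivative on $(0,\infty)$, and $1-L_\mu(x)\sim x$ as $x\to0$. Its values on any interval determine $\mu$.

Following [13], we compare two rate distributions $\mu,\mu'$ through the functions
$$\varphi=L_{\mu'}^{-1}\circ L_\mu,\qquad \psi(x)=\varphi(x)/x .$$
Both are defined and analytic on $I=\{x>0:L_\mu(x)>\mu'(\{0\})\}$, an open interval with left endpoint 0. The function $\varphi$ is strictly increasing, and $\psi(0+)=1$. We have $\psi\equiv1$ if and only if $\mu=\mu'$.

The equation $L_\mu(x)=L_{\mu'}(\sigma x)$ says that $x\in I$ and $\psi(x)=\sigma$. Single crossing therefore means that $\psi$ is injective, or equivalently strictly monotone. Exchanging $\mu$ and $\mu'$ inverts $\varphi$ and reverses the direction of this monotonicity.

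## 3. Algebraic arguments

The computations in this section are essentially those of [1, Section 3].

Three taxa $a,b,c$ induce a star tree with edge lengths $t_a,t_b,t_c$, at most one of which is zero. Conditioning on the rate and on the state at the center gives
$$\mathbb E\big(U_i(X_a)U_j(X_b)U_l(X_c)\big)=\nu_{ijl}\,L_\mu(\lambda_it_a+\lambda_jt_b+\lambda_lt_c).\tag{1}$$
Since the $U_i$ form a basis, these expectations determine the distribution of the triple.

Throughout, primes mark a second parameter choice on the same taxa and states.

**Proposition 1.** *Suppose two parameter choices give the same distribution for every pair of taxa. Then $\pi=\pi'$, the matrices $Q$ and $Q'$ have the same ordered eigenbases, and*
$$\varphi(\lambda_id_{ab})=\lambda_i'd_{ab}'\qquad(i>1,\ a\ne b).\tag{2}$$
*If $\mu=\mu'$, the two parameter choices are the same. If the two distributions of a triple $a,b,c$ also agree, then*
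$$\varphi(\lambda_it_a+\lambda_jt_b+\lambda_lt_c)=\lambda_i't_a'+\lambda_j't_b'+\lambda_l't_c'\tag{3}$$
*whenever $i,j,l>1$ and $\nu_{ijl}\neq0$. All arguments of $\varphi$ in (2) and (3) lie in $I$.*

*Proof.* The distribution of a single taxon is $\pi$. The matrix of conditional probabilities of $X_b$ given $X_a$ is $M=\mathbb E\exp(rd_{ab}Q)$, and $MU_i=L_\mu(\lambda_id_{ab})U_i$. Since $L_\mu$ is strictly decreasing, $M$ and $-Q$ have the same eigenspaces, with the order of the eigenvalues reversed. So $\pi$ and $M$ determine the ordered eigenbases, and $L_\mu(\lambda_id_{ab})=L_{\mu'}(\lambda_i'd_{ab}')$. This is (2), and (3) follows in the same way from (1).

If $\mu=\mu'$, then (2) reads $\lambda_id_{ab}=\lambda_i'd_{ab}'$. Thus $Q'=\sigma Q$ and $d'=d/\sigma$ for some $\sigma>0$. The distances determine the tree and its edge lengths [14]. ∎

Call two distinct rate distributions *confounded* under a class of rate matrices if they give the same three-taxon distribution for some matrices in the class and some edge lengths. By Proposition 1, identifiability from triples holds on all trees if and only if no two members of $\mathcal F$ are confounded.

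## 4. Identifiability for generic parameters

We call $\mathcal F$ *analytic of dimension at most $\ell$* if it is a finite union of families $\{\mu_\eta:\eta\in\Theta\}$ of the following kind: $\Theta$ is open in a Euclidean space of dimension at most $\ell$, and $(\eta,x)\mapsto L_{\mu_\eta}(x)$ is real-analytic on $\Theta\times(0,\infty)$.

As in [13, 19], we compare two eigenvalues at two distances. Those papers seek a unique solution of the resulting equation. We need only that its solutions are countable, and this requires no assumption on the rate distributions.

**Lemma 1.** *Let $\mu\ne\mu'$, and let $\sigma>0$ with $\sigma\ne1$. Then $\varphi(\sigma x)/\varphi(x)$ takes each value at no more than countably many $x$.*

*Proof.* Replacing $(\sigma,x)$ by $(1/\sigma,\sigma x)$ inverts the ratio, so assume $\sigma<1$. The ratio is analytic on $I$, so it suffices to show that it is not constant.

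A constant value would have to be $\sigma$, the limit at 0. Then $\psi(x)=\psi(\sigma x)=\psi(\sigma^2x)=\cdots$, and these values tend to 1. Hence $\psi\equiv1$ and $\mu=\mu'$, a contradiction. ∎

*Proof of Theorem 2.* By Proposition 1, a competing parameter choice has $\mu'\neq\mu$. It is enough to treat competitors from one piece $\{\mu_\eta:\eta\in\Theta\}$ of $\mathcal F$, of dimension $\ell\le\kappa+m-5$. Delete from $\Theta$ the closed set on which $\mu_\eta=\mu$.

List the distances between taxa of $T$ as $d_1,\dots,d_N$. They are distinct linear functions of $t$, and together they determine $t$. Consider points
$$(\eta;\ \lambda_2,\dots,\lambda_\kappa;\ t;\ \lambda_2',\dots,\lambda_\kappa';\ d_1',\dots,d_N')$$
with $\eta\in\Theta$, all other coordinates positive, $\lambda_2<\dots<\lambda_\kappa$, and $d_1\ne d_2$. In this open set, let $Z$ be defined by
$$\lambda_2'=1,\qquad L_\mu(\lambda_id_h)=L_{\mu_\eta}(\lambda_i'd_h')\quad(2\le i\le\kappa,\ 1\le h\le N).$$
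Being a real-analytic set, $Z$ is a countable union of analytic manifolds [4].

We claim that the map $Z\to\mathbb R^{\ell+3}$ given by $(\eta,\lambda_2,d_1,d_2)$ has countable fibers. Fix these values, which also fixes $\varphi$. On $Z$ we have
$$\frac{\varphi(\lambda_id_2)}{\varphi(\lambda_id_1)}=\frac{d_2'}{d_1'}=\frac{\varphi(\lambda_2d_2)}{\varphi(\lambda_2d_1)},$$
so Lemma 1 with $\sigma=d_2/d_1$ leaves countably many possibilities for each $\lambda_i$. Once $\lambda_3$ is chosen, the equation
$$\frac{\varphi(\lambda_3d_h)}{\varphi(\lambda_2d_h)}=\frac{\lambda_3'}{\lambda_2'}=\frac{\varphi(\lambda_3d_1)}{\varphi(\lambda_2d_1)}$$
and Lemma 1 with $\sigma=\lambda_3/\lambda_2$ leave countably many possibilities for each $d_h$. These determine $t$, then $d_h'=\varphi(\lambda_2d_h)$, and then the $\lambda_i'$. This proves the claim.

By the rank theorem, each of the manifolds making up $Z$ has dimension at most $\ell+3$, which is less than $\kappa-1+m$. The projection of $Z$ to the coordinates $(\lambda,t)\in\mathbb R^{\kappa-1+m}$ is therefore a null set $B$. By (2), if $(Q,t)$ has simple eigenvalues, positive edge lengths and $d_1\ne d_2$, and admits a competitor from $\Theta$, then $(\lambda,t)\in B$.

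It remains to pass from eigenvalues to matrices. Use $\pi$ and the numbers $\pi_uQ(u,v)$, $u<v$, as coordinates for $Q$. Off a null set all these numbers are positive. The non-zero eigenvalues can then be perturbed freely, with $\pi$ and an eigenbasis held fixed. It follows that the discriminant of $Q$ is not identically zero, so almost every $Q$ has simple eigenvalues. It also follows that $Q\mapsto\lambda$ is a submersion at such matrices. Preimages of null sets under submersions are null, which completes the proof. ∎

**Remark.** The distributions with at most $k$ freely varying rates and weights form an analytic family of dimension $2k-2$. They are thus generically identifiable from pairwise comparisons of DNA on binary trees with $n\ge k+1$ taxa. For amino acids, three taxa suffice up to $k=10$.

## 5. Reduction to the Kimura model

In [1], the parameters missed by the generic argument were classified for $\kappa=4$, and inequalities between eigenvalues were derived case by case. The next lemma gives the inequality we need for every $\kappa$, without a classification.

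**Lemma 2.** *Suppose $\kappa\ge3$, or $\kappa=2$ and $\pi$ is not uniform. Let $U_1=\mathbf 1,\dots,U_\kappa$ be an orthonormal basis. Then there are $i,j>1$ with $\nu_{ij\kappa}\ne0$ such that*
$$\lambda_\kappa\le\lambda_i+\lambda_j$$
*for every irreducible $\pi$-reversible rate matrix having this ordered eigenbasis.*

*Proof.* Let $f=U_\kappa$, and multiply vectors entrywise. If $f^2$ is not constant, then $\nu_{i\kappa\kappa}=\langle U_i,f^2\rangle\ne0$ for some $i>1$, and we take $j=\kappa$.

Otherwise $f$ takes only the values $\pm1$. For $\kappa=2$ this would make $\pi$ uniform, so $\kappa\ge3$. Put $g=U_2$. Then $fg$ is a unit vector orthogonal to $\mathbf 1$. Take $i=2$, and let $j>1$ be the largest index with $\nu_{2j\kappa}=\langle fg,U_j\rangle\neq0$. This choice depends only on $\pi$ and the basis.

Let $Q$ be any matrix as in the statement, and consider its Dirichlet form
$$\mathcal E(h)=-\langle h,Qh\rangle=\tfrac12\sum_{u\ne v}\pi_uQ(u,v)\big(h(u)-h(v)\big)^2 .$$
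Expanding in the eigenbasis gives $\mathcal E(g)=\lambda_2$ and $\mathcal E(fg)\le\lambda_j$. The equation $-Qf=\lambda_\kappa f$ says that
$$\sum_{v:\,f(v)\ne f(u)}Q(u,v)=\lambda_\kappa/2\qquad\text{for every }u.$$
In $\mathcal E(g)+\mathcal E(fg)$, keep only the terms with $f(u)\ne f(v)$. Using reversibility,
$$\begin{aligned}
\lambda_2+\lambda_j&\ge\tfrac12\sum_{f(u)\ne f(v)}\pi_uQ(u,v)\Big[\big(g(u)-g(v)\big)^2+\big(g(u)+g(v)\big)^2\Big]\\
&=2\sum_{f(u)\ne f(v)}\pi_uQ(u,v)\,g(u)^2\;=\;\lambda_\kappa\langle g,g\rangle\;=\;\lambda_\kappa .\qquad∎
\end{aligned}$$

**Proposition 2.** *Suppose $\mu$ and $\mu'$ are confounded by reversible matrices $Q,Q'$, with $\kappa\ge3$, or with $\kappa=2$ and $\pi$ not uniform. Then they are confounded under Kimura matrices.*

*Proof.* By Proposition 1, $Q$ and $Q'$ share an ordered eigenbasis. Choose $i,j$ by Lemma 2. There are then Kimura matrices $K$ and $K'$ whose non-zero eigenvalues, up to sign, are $(\lambda_i,\lambda_j,\lambda_\kappa)$ and $(\lambda_i',\lambda_j',\lambda_\kappa')$, assigned to the non-trivial characters in the same order.

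Apply (1) to $(K,t,\mu)$ and $(K',t',\mu')$, using the characters as basis. The coefficient $\nu$ is 1 when the product of the three characters is trivial, and 0 otherwise. Apart from the constant term, a trivial product arises in two ways.

- One character is trivial and the other two are equal. The two expectations then agree by (2).
- The three non-trivial characters occur in some order. The two expectations then agree by (3), because $\nu_{ij\kappa}\ne0$ and $\nu$ is symmetric.

The two Kimura distributions are therefore equal. ∎

*Proof of Theorem 1(a).* The second statement is a special case of the first. If the second holds, then by Proposition 2 no two members of $\mathcal F$ are confounded for any $\kappa\ge3$, and Proposition 1 gives the first. ∎

## 6. Identifiability for all parameters

For the Kimura model, a single linear relation is enough.

**Lemma 3.** *If $\psi$ is strictly monotone, then $\mu$ and $\mu'$ are not confounded under Kimura matrices.*

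*Proof.* Suppose they are. Exchanging them if necessary, assume $\psi$ is increasing. Write the non-zero eigenvalues of $-Q$ as $p\le q\le s$, so that $s\le p+q$. Name the taxa so that $t_a\le t_b\le t_c$, which forces $t_b>0$. Set $z=s(t_a+t_b)$ and
$$\begin{aligned}
x_1&=pt_a+st_b+qt_c,&\qquad y_1&=q(t_b+t_c),\\
x_2&=st_a+pt_b+qt_c,& y_2&=q(t_a+t_c),\\
x_3&=qt_a+st_b+pt_c,& y_3&=p(t_b+t_c),\\
x_4&=st_a+qt_b+pt_c,& y_4&=p(t_a+t_c).
\end{aligned}$$
These nine positive numbers satisfy the polynomial identity
$$\sum_{h=1}^4(x_h-y_h)=2z.\tag{4}$$
By (2) and (3), $\varphi$ sends each of them to its primed counterpart. The counterparts also satisfy (4), so
$$\sum_{h=1}^4\big(\varphi(x_h)-\varphi(y_h)\big)=2\varphi(z).\tag{5}$$

Since $s\ge p,q$, we have $x_h\ge y_h$ for all $h$, and $x_2>y_2$. Since $s\le p+q$ and $t_c\ge t_a,t_b$, the differences
$$\begin{aligned}
x_1-z&=qt_c-(s-p)t_a,&\qquad x_2-z&=qt_c-(s-p)t_b,\\
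x_3-z&=pt_c-(s-q)t_a,& x_4-z&=pt_c-(s-q)t_b
\end{aligned}$$
are all non-negative. Therefore
$$\varphi(x_h)-\varphi(y_h)=x_h\psi(x_h)-y_h\psi(y_h)\ \ge\ (x_h-y_h)\psi(x_h)\ \ge\ (x_h-y_h)\psi(z),$$
and the first inequality is strict for $h=2$. Summing and using (4), the left side of (5) exceeds $2z\psi(z)=2\varphi(z)$, a contradiction. ∎

*Proof of Theorem 1(b).* Lemma 3 and Propositions 1 and 2 cover every case except $\kappa=2$ with uniform $\pi$.

In that case let $f=U_2$, which takes the values $\pm1$. Given the rate, the sign changes of $f$ along different edges are independent. For four taxa $a,b,c,e$ this gives
$$\mathbb E\big(f(X_a)f(X_b)f(X_c)f(X_e)\big)=L_\mu(\lambda_2D),$$
where $D$ is the total length of the edges separating one of the four from the other three. Equivalently,
$$D=\min(d_{ab}+d_{ce},\ d_{ac}+d_{be},\ d_{ae}+d_{bc}).$$

Suppose two parameter choices with $\mu\ne\mu'$ give the same distribution for these taxa. We may assume that $\psi$ is strictly increasing and that $D=d_{ab}+d_{ce}$. Then
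$$\lambda_2'D'=\varphi(\lambda_2D)>\varphi(\lambda_2d_{ab})+\varphi(\lambda_2d_{ce})=\lambda_2'(d_{ab}'+d_{ce}')\ge\lambda_2'D',$$
which is impossible. Hence $\mu=\mu'$, and Proposition 1 applies. ∎

We next show that some ordering of the family is also necessary. For edge lengths with $t_a+t_b+t_c\in I$, at most one of them zero, define
$$H(t_a,t_b,t_c)=2\varphi(t_a+t_b+t_c)-\varphi(t_a+t_b)-\varphi(t_a+t_c)-\varphi(t_b+t_c).$$

**Proposition 3.** *Distinct distributions $\mu,\mu'$ are confounded under the Jukes–Cantor matrix if and only if $H$ has a zero. If they are not confounded, then $\varphi$ is strictly superadditive or strictly subadditive.*

*Proof.* Scale both matrices so that $\lambda_2=\lambda_2'=1$. If the distributions agree, then (2) and (3) give $H=0$.

Conversely, suppose $H(t_a,t_b,t_c)=0$. Put
$$t_a'=\varphi(t_a+t_b+t_c)-\varphi(t_b+t_c),$$
and define $t_b'$ and $t_c'$ similarly. These are non-negative because $\varphi$ is increasing. From $H=0$ we get $t_a'+t_b'=\varphi(t_a+t_b)>0$, the same for the other two pairs, and $t_a'+t_b'+t_c'=\varphi(t_a+t_b+t_c)$. By (1) the distributions agree.

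Finally, $H(0,x,y)=\varphi(x+y)-\varphi(x)-\varphi(y)$. If this never vanishes on the connected set where $x,y>0$ and $x+y\in I$, it has constant sign. ∎

**Remark.** Regard each $L_\mu$ as a survival function. Monotonicity of $\varphi(x)/x$ and superadditivity of $\varphi$ then define the star order and the superadditive order of reliability theory [3]. For identifiability at all parameters it is thus sufficient that these survival functions form a strict chain in the first order, and necessary that they form one in the second.

## 7. Discretized rate distributions

Single crossing can be checked on quantile functions. The following is a standard variation-diminishing argument [9], which we include because we need a strict version that allows atoms.

**Lemma 4.** *Let $\mu\ne\mu'$ have quantile functions $R$ and $R'=hR$, with $h$ non-decreasing on $(0,1)$. Then for each $\sigma>0$ the equation $L_\mu(x)=L_{\mu'}(\sigma x)$ has at most one solution $x>0$.*

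*Proof.* Let
$$\Delta(x)=L_\mu(x)-L_{\mu'}(\sigma x)=\int_0^1\big(e^{-xR(u)}-e^{-x\sigma R'(u)}\big)\,du .$$
The functions $R$ and $\sigma R'$ differ on a set of positive measure. Otherwise the means would force $\sigma=1$, and so $\mu=\mu'$. Hence, if $\sigma h-1$ does not take both signs, $\Delta$ has no positive zero.

If it does take both signs, choose $u_0\in(0,1)$ with $\sigma h\le1$ on $(0,u_0)$ and $\sigma h\ge1$ on $(u_0,1)$. With $r_0=R(u_0)$,
$$\frac{e^{r_0x}\Delta(x)}{x}=\int_{u_0}^1\!\int_{R(u)}^{\sigma R'(u)}e^{(r_0-r)x}\,dr\,du-\int_0^{u_0}\!\int_{\sigma R'(u)}^{R(u)}e^{(r_0-r)x}\,dr\,du .$$
We have $r\ge r_0$ in the first region of integration and $r\le r_0$ in the second, and at least one region has positive area. The right side is therefore strictly decreasing in $x$. ∎

Yang's method cuts $(0,1)$ into $k$ intervals of equal length. Class $i$ has probability $1/k$. Its rate is either the average of $R$ over the $i$th interval or the value of $R$ at the midpoint, and the rates are rescaled to have mean 1. The proof below works equally well for any fixed class probabilities.

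*Proof of Theorem 3(a).* We first show that $h=R'/R$ is strictly monotone for any two distinct members of one of the four continuous families. For the Gamma family this is classical [18].

For lognormal or Weibull distributions, $R'$ is a constant multiple of $R^\gamma$ with $\gamma\ne1$, and the claim is immediate.

For the other two families, suppose $h$ takes a value $1/\sigma$ twice. Let $Y\sim\mu$ and $Y'\sim\mu'$. The distribution functions of $Y$ and $\sigma Y'$ agree at two positive points, as well as at $0$ and $\infty$. By Rolle's theorem their densities agree at three points.

For Gamma distributions, the logarithm of the ratio of these densities is $A+B\log r+Cr$ with $B\neq0$. For inverse Gaussian distributions it is $A+Br+C/r$ with $(B,C)\neq(0,0)$. Neither function has three positive zeros. So the continuous function $h$ is injective, and hence strictly monotone.

Order the pair so that $h$ increases. Lemma 4 then gives single crossing for the continuous families.

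After discretization, the ratio of the rates in class $i$ is a fixed constant times either $\int hR\big/\int R$, taken over the $i$th interval, or the value of $h$ at its midpoint. Both are strictly increasing in $i$. Thus distinct shape parameters give distinct discretized distributions, and Lemma 4 applies to them. Theorem 1 completes the proof. ∎

*Proof of Theorem 3(b).* Let $L_\alpha$ be the transform of $\Gamma_k$ with shape $\alpha$. With a proportion $\delta\in[0,1)$ of invariable sites, the transform becomes
$$L(x)=\delta+(1-\delta)L_\alpha\big(x/(1-\delta)\big).$$
This distribution determines $\delta$, as its mass at zero, and then $\alpha$, by the preceding proof.

The incomplete Gamma function is jointly analytic in its two positive arguments. By the implicit function theorem, the Gamma quantiles are analytic in $\alpha$. So are the class means, which are expressed by incomplete Gamma functions at those quantiles. Treating $\delta=0$ as a separate piece, the family is analytic of dimension at most 2. When $\kappa\ge4$ and $m\ge3$ we have $2\le\kappa+m-5$, so Theorem 2 applies.

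For the Jukes–Cantor matrix with $\lambda_2=1$ and three edges of equal length $t$, the distribution depends only on $(L(2t),L(3t))$. This is a continuous function of $(\alpha,\delta,t)$ on an open subset of $\mathbb R^3$, with values in $\mathbb R^2$. By invariance of domain it is not injective. ∎

Part (c) is proved in the Appendix.

**Remark.** The pairwise criterion of [19] is false for $\Gamma_k$. For two different shapes, $I=(0,\infty)$ and $\psi$ tends at infinity to the ratio of the smallest rates. So $\varphi(2x)/\varphi(x)$ tends to 2 at both ends of $I$, and it takes a common value $\gamma>1$ at two points $x<y$.

Take Kimura eigenvalues $(1,2,2)$ with distances $(x,y,y)$ for the first shape. Take eigenvalues $(1,\gamma,\gamma)$ with distances $(\varphi(x),\varphi(y),\varphi(y))$ for the second. All pairwise distributions agree, although there are two distinct non-zero eigenvalues and two distinct distances. By Theorem 3(a), the distributions of the triple differ.

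## 8. Open problems

Theorem 1(a) is an exact criterion, but the explicit conditions of Section 6 leave a gap between the star and superadditive orders. In particular, we do not know whether two rate distributions can be confounded under Kimura matrices without being confounded under the Jukes–Cantor matrix. If they cannot, the non-vanishing of $H$ would characterize the admissible families.

Theorem 2 uses only pairs of taxa. When no $\nu_{ijl}$ with $i,j,l>1$ vanishes, three DNA sequences reveal 36 values of $L_\mu$, at points that depend on five parameters. A dimension count thus leaves room for 16 freely varying rate classes on three taxa, whereas Theorem 2 gives two. It would be interesting to know the true number.

## References

1. Allman, E. S., Ané, C. and Rhodes, J. A. (2008). Identifiability of a Markovian model of molecular evolution with Gamma-distributed rates. *Adv. Appl. Probab.* **40**, 229–249.
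2. Allman, E. S. and Rhodes, J. A. (2006). The identifiability of tree topology for phylogenetic models, including covarion and mixture models. *J. Comput. Biol.* **13**, 1101–1113.
3. Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston.
4. Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5–42.
5. Chai, J. and Housworth, E. A. (2011). On Rogers' proof of identifiability for the GTR+Γ+I model. *Syst. Biol.* **60**, 713–718.
6. Evans, S. N. and Warnow, T. (2004). Unidentifiable divergence times in rates-across-sites models. *IEEE/ACM Trans. Comput. Biol. Bioinform.* **1**, 130–134.
7. Felsenstein, J. (2001). Taking variation of evolutionary rates between sites into account in inferring phylogenies. *J. Mol. Evol.* **53**, 447–455.
8. Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. *Math. Comp.* **23**, 221–230.
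9. Karlin, S. (1968). *Total Positivity.* Stanford University Press.
10. Kagy, B. and Sullivant, S. (2025). Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832.
11. Mossel, E. and Roch, S. (2013). Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. *J. Math. Biol.* **67**, 767–797.
12. Rhodes, J. A. and Sullivant, S. (2012). Identifiability of large phylogenetic mixture models. *Bull. Math. Biol.* **74**, 212–231.
13. Rogers, J. S. (2001). Maximum likelihood estimation of phylogenetic trees is consistent when substitution rates vary according to the invariable sites plus gamma distribution. *Syst. Biol.* **50**, 713–722.
14. Semple, C. and Steel, M. (2003). *Phylogenetics.* Oxford University Press.
15. Steel, M. (2009). A basic limitation on inferring phylogenies by pairwise sequence comparisons. *J. Theoret. Biol.* **256**, 467–472.
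16. Steel, M. A., Székely, L. A. and Hendy, M. D. (1994). Reconstructing trees when sequence sites evolve at variable rates. *J. Comput. Biol.* **1**, 153–163.
17. Szegő, G. (1975). *Orthogonal Polynomials*, 4th edn. American Mathematical Society.
18. van Zwet, W. R. (1964). *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam.
19. Wu, J. and Susko, E. (2010). Rate-variation need not defeat phylogenetic inference through pairwise sequence comparisons. *J. Theoret. Biol.* **263**, 587–589.
20. Yang, Z. (1994). Maximum likelihood phylogenetic estimation from DNA sequences with variable rates over sites: approximate methods. *J. Mol. Evol.* **39**, 306–314.

## Appendix A. Non-identifiability under Gauss–Laguerre discretization

The method of [7] takes the $k$-point Gaussian quadrature rule for the density $y^{\alpha-1}e^{-y}/\Gamma(\alpha)$. The rates are the nodes divided by $\alpha$, and the class probabilities are the weights. For $k\ge2$ the rule is exact on quadratics, so the rate distribution has mean 1 and variance $1/\alpha$.

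Unlike in Yang's method, the class probabilities vary with $\alpha$. We show that this reverses the sign of $H$ on long trees.

### A.1. The weight of the slowest class

We use two classical facts. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,k-1$, with
$$J_{jj}=2j+\alpha,\qquad J_{j-1,j}=-b_j,\qquad b_j=\sqrt{j(j-1+\alpha)}.$$
First, the nodes are the eigenvalues of $J$, and the weights are the squared initial entries of the corresponding unit eigenvectors [8]. Second, the nodes are positive and, by Markov's theorem, increase with $\alpha$ [17, Theorem 6.12.1].

**Lemma 5.** *For $k\ge2$, the weight of the smallest node is strictly decreasing in $\alpha$.*

*Proof.* Let $\xi$ be the smallest eigenvalue of $J$. By the Perron–Frobenius theorem it is simple and has a positive unit eigenvector $v$. Both are smooth in $\alpha$, and a dot will denote $d/d\alpha$. We must show that $\dot v_0<0$.

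Put $v_k=0$ and $\theta_j=b_{j+1}v_{j+1}/\big((j+\alpha)v_j\big)$ for $0\le j\le k-1$. Below, terms involving the index $-1$ are omitted. The eigenvector equation is
$$\frac{b_jv_{j-1}}{v_j}+\frac{b_{j+1}v_{j+1}}{v_j}=\frac{j}{\theta_{j-1}}+(j+\alpha)\theta_j=2j+\alpha-\xi .\tag{6}$$
In particular $\theta_0=1-\xi/\alpha<1$. Subtracting consecutive equations gives, for $0\le j\le k-2$,
$$(j+1+\alpha)(\theta_j-\theta_{j+1})=\Big(\theta_j+\frac1{\theta_j}-2\Big)+j\Big(\frac1{\theta_j}-\frac1{\theta_{j-1}}\Big).\tag{7}$$
By induction, $\theta_j$ is non-increasing in $j$.

Let $z_j=\dot v_j/v_j$. Put $F_j=b_jv_{j-1}v_j(z_j-z_{j-1})$ for $1\le j\le k-1$, and $F_0=F_k=0$. Differentiating (6) and multiplying by $v_j^2$ gives
$$F_{j+1}-F_j=v_j^2\varepsilon_j,\qquad \varepsilon_j=1-\dot\xi-\frac{\theta_j}2-\frac{j}{2(j-1+\alpha)\theta_{j-1}} .$$
Hence $\sum_jv_j^2\varepsilon_j=0$.

For $j\ge1$, equation (6) gives
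$$2(j-1+\alpha)\varepsilon_j=\alpha+\xi-2+\theta_j-2(j-1+\alpha)\dot\xi .$$
The right side is non-increasing in $j$, since $\dot\xi\ge0$. So once some $\varepsilon_j$ with $j\ge1$ is negative, all later ones are. Moreover, (7) with $j=0$ gives $(1+\alpha)(\theta_0-\theta_1)<1/\theta_0$, and therefore
$$2(\varepsilon_0-\varepsilon_1)=\frac1{\alpha\theta_0}-(\theta_0-\theta_1)>0 .$$
If $\varepsilon_0\le0$, all later $\varepsilon_j$ would be negative, contradicting $\sum_jv_j^2\varepsilon_j=0$.

Thus $\varepsilon_0>0$, and the sequence $\varepsilon_j$ is first non-negative and then negative. It follows that $F_1>0$ and that every $F_j\ge0$. Hence $z_0<z_1\le\dots\le z_{k-1}$. Since $v$ is a unit vector, $\sum_jv_j^2z_j=0$, and so $z_0<0$. ∎

### A.2. Any two shapes are confounded

*Proof of Theorem 3(c).* Let $\mu$ and $\mu'$ be the discretizations with shapes $\alpha>\alpha'$, so that $I=(0,\infty)$. Fix any positive $t_a,t_b,t_c$, and put $G(\tau)=H(\tau t_a,\tau t_b,\tau t_c)$.

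Comparing second moments gives $\varphi(x)=x+\gamma x^2+O(x^3)$ as $x\to0$, where $\gamma=\tfrac12(1/\alpha'-1/\alpha)>0$. Therefore
$$G(\tau)=2\gamma\tau^2(t_at_b+t_at_c+t_bt_c)+O(\tau^3),$$
which is positive for small $\tau$.

Let $r,r'$ be the smallest rates of $\mu,\mu'$, and $w,w'$ their probabilities. As $x\to\infty$ we have $L_\mu(x)\sim we^{-rx}$ and $L_{\mu'}(x)\sim w'e^{-r'x}$. Hence
$$\varphi(x)=\frac r{r'}\,x+B+o(1),\qquad B=\frac1{r'}\log\frac{w'}{w}.$$
By Lemma 5, $B>0$. The linear terms cancel in $H$, so $G(\tau)\to2B-3B<0$ as $\tau\to\infty$.

Thus $G$ has a positive zero, and by Proposition 3 the distributions $\mu$ and $\mu'$ are confounded under the Jukes–Cantor matrix. ∎
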